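# A Short Convergence Proof for Semidefinite Variational Inequalities with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of L. Wang and S. Wang on an augmented Lagrange method for semidefinite variational inequalities with coupled constraints. The mapping is monotone and continuous, the constraint function is symmetric, differentiable and convex on the diagonal, and a Karush–Kuhn–Tucker (KKT) point is assumed to exist. The whole sequence is shown to converge to a KKT point, which gives a solution when its feasible set is convex. Four of these conditions are absent from the printed statement of the original theorem, and they justify steps that its proof takes for granted. Examples show that none of the four can be omitted.

*2020 Mathematics Subject Classification.* 90C22, 90C33.

*Key words and phrases.* Semidefinite variational inequality; Coupled constraints; Augmented Lagrange function.

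## 1. Introduction and Preliminaries

Throughout, $\mathbb R^n$ carries the Euclidean inner product, and the space $S^p$ of symmetric $p\times p$ matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}AB$. We write $S^p_+$ for the positive semidefinite cone, and $A\preceq B$ for $B-A\in S^p_+$. A closed convex set $\Omega\subseteq\mathbb R^n$ and a number $\alpha>0$ are fixed.

Given $F:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\times\mathbb R^n\to S^p$, put $K(x)=\{y\in\Omega\mid G(x,y)\preceq0\}$. The problem is to find $x\in K(x)$ with

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K(x).\tag{1.1}$$

For diagonal matrices this is the problem of Antipin [1], who introduced symmetric coupled constraints and proved the convergence of gradient and proximal methods for them. Wang and Wang [7] treated the matrix case. Their Theorem 4.1 asserts that the accumulation points of an augmented Lagrange method solve (1.1). Its proof goes through a duality theorem, two projection lemmas and five reformulations of the problem.

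That method is a version of Rockafellar's proximal method of multipliers [5]; see Iusem and Nasri [2] for variational inequalities with ordinary constraints. The shortest earlier approach known to us is that of [5]. One shows that a primal–dual operator is maximal monotone, identifies a step with its resolvent, and applies the convergence theorem for the proximal point algorithm [6].

The proof below needs none of these tools. Iterates and KKT points satisfy one and the same system, with different residuals. So a single inequality, written twice, gives the whole estimate. We then pass to the limit in the definition of the method, where no derivative appears. This removes the need for maximality in the approach of [5], and for continuity of the derivative of $G$ in [7].

The simplification lies in this arrangement, and the underlying ideas are older. The use of symmetry comes from [1, 7], and the reading of iterates as solutions of perturbed problems comes from [5]. The decreasing-distance argument is classical [3, 6], and the weighted norm is that of [7].

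Read literally, the theorem in [7] is false, because it omits conditions on which its proof relies. We prove it with those conditions made explicit; Remark 4.1 gives the exact correspondence.

Section 2 contains the one fact needed about symmetric functions. Section 3 introduces KKT points with residuals. Section 4 gives the method, the convergence theorem and the counterexamples.

We first recall some matrix facts. If $A,B\in S^p_+$, then $\langle A,B\rangle\ge0$. The projection $A_+$ of $A\in S^p$ onto $S^p_+$ is obtained by replacing the negative eigenvalues by zero. Thus $A_-:=A_+-A$ satisfies

$$A_-\succeq0,\qquad\langle A_+,A_-\rangle=0.\tag{1.2}$$

The following standard lemma goes back to Moreau [4].

**Lemma 1.1.** *The mapping $A\mapsto A_+$ is continuous and is the gradient of $\frac12\|A_+\|^2$.*

**Proof.** Let $e=\|B_+\|^2-\|A_+\|^2-2\langle A_+,B-A\rangle$. Expanding with (1.2) gives

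$$e=\|B_+-A_+\|^2+2\langle A_+,B_-\rangle,\qquad \|B-A\|^2-e=\|B_--A_-\|^2+2\langle A_-,B_+\rangle.$$

Hence $\|B_+-A_+\|^2\le e\le\|B-A\|^2$, which proves both claims. □

## 2. A Property of Symmetric Matrix-Valued Functions

Put $H(x)=G(x,x)$. Up to the end of the proof of Theorem 4.1 we assume the following.

* **(F)** $F$ is continuous and monotone on $\Omega$. Monotone means that $\langle F(x)-F(y),x-y\rangle\ge0$ for $x,y\in\Omega$.
* **(G)** $G$ is symmetric, that is, $G(x,y)=G(y,x)$, and is differentiable at each point of $\Omega\times\Omega$. It is also convex on the diagonal:
$$H(x+t(y-x))\preceq H(x)+t\,(H(y)-H(x))\quad\text{for }x,y\in\Omega,\ t\in[0,1].$$

Let $D_yG$ denote the derivative of $G$ in its second argument.

**Property 2.1.** *For all $x,y\in\Omega$,*

$$2D_yG(x,x)(y-x)\preceq H(y)-H(x).$$

**Proof.** By symmetry, the two partial derivatives of $G$ agree at $(x,x)$. The chain rule then gives $DH(x)=2D_yG(x,x)$. In the convexity inequality, subtract $H(x)$, divide by $t$ and let $t\downarrow0$. □

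## 3. KKT Points with Residuals

**Definition 3.1.** *A pair $z=(x,Q)\in\Omega\times S^p_+$ is a KKT point with residual $r=(u,V)\in\mathbb R^n\times S^p$ if*

$$\alpha H(x)\preceq V,\qquad\langle Q,\alpha H(x)\rangle=\langle Q,V\rangle,\tag{3.1}$$

$$\langle u+\alpha F(x),y-x\rangle+\alpha\langle Q,D_yG(x,x)(y-x)\rangle\ge0\quad\text{for all }y\in\Omega.\tag{3.2}$$

*When $r=0$, it is simply called a KKT point.*

For $r=0$ these are the usual multiplier conditions for (1.1), which appear as system (3.6) in [7]. On $\mathbb R^n\times S^p$ we use the inner product and norm

$$[(x,Q),(x',Q')]=2\langle x,x'\rangle+\langle Q,Q'\rangle,\qquad|z|=[z,z]^{1/2}.$$

**Lemma 3.1.** *If $z$ and $z'$ are KKT points with residuals $r$ and $r'$, then $[r-r',z-z']\le0$.*

**Proof.** Take $y=x'$ in (3.2) and multiply by $2$. Property 2.1, followed by (3.1) for the two points, gives

$$\begin{aligned}0&\le2\langle u+\alpha F(x),x'-x\rangle+\langle Q,\alpha H(x')-\alpha H(x)\rangle\\&\le2\langle u+\alpha F(x),x'-x\rangle+\langle Q,V'-V\rangle.\end{aligned}$$

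Exchange the two points and add. The result is

$$[r-r',z-z']\le-2\alpha\langle F(x)-F(x'),x-x'\rangle\le0.\qquad\square$$

**Lemma 3.2.** *If $(x,Q)$ is a KKT point and $K(x)$ is convex, then $x$ solves (1.1).*

**Proof.** By (3.1), $x\in K(x)$. For $y\in K(x)$, the function $t\mapsto\langle Q,G(x,x+t(y-x))\rangle$ is nonpositive on $[0,1]$ and vanishes at $0$. Hence $\langle Q,D_yG(x,x)(y-x)\rangle\le0$, and (3.2) gives $\langle F(x),y-x\rangle\ge0$. □

## 4. The Augmented Lagrange Method and Its Convergence

The augmented Lagrange function of [7] is

$$\mathscr M(x,y,Q)=\langle F(x),y-x\rangle+\frac1{2\alpha}\|(Q+\alpha G(x,y))_+\|^2-\frac1{2\alpha}\|Q\|^2.$$

The method is implicit. From $z=(x,Q)\in\Omega\times S^p_+$ it chooses a point $x'$ that minimizes $\frac12\|y-x\|^2+\alpha\mathscr M(x',y,Q)$ over $y\in\Omega$, and then it updates $Q$. Up to a constant, the function minimized is

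$$\varphi(y)=\tfrac12\|y-x\|^2+\alpha\langle F(x'),y\rangle+\tfrac12\|(Q+\alpha G(x',y))_+\|^2.$$

Accordingly, call $z'=(x',Q')\in\Omega\times S^p_+$ a *successor* of $z$ if

$$\varphi(x')\le\varphi(y)\ \text{ for all }y\in\Omega,\qquad Q'=(Q+\alpha H(x'))_+.\tag{4.1}$$

A sequence $z^k=(x^k,Q^k)$, $k\ge1$, is *generated by the method* if each $z^{k+1}$ is a successor of $z^k$. As in [7], the sequence is taken as given.

**Lemma 4.1.** *A successor $z'$ of $z$ is a KKT point with residual $z'-z$.*

**Proof.** For $A=Q+\alpha H(x')$ we have $Q'=A_+$ and $(Q'-Q)-\alpha H(x')=A_-$. So (3.1) is just (1.2). Since $x'$ minimizes $\varphi$ on the convex set $\Omega$, Lemma 1.1 gives, for $y\in\Omega$,

$$0\le D\varphi(x')(y-x')=\langle x'-x+\alpha F(x'),y-x'\rangle+\alpha\langle Q',D_yG(x',x')(y-x')\rangle.$$

This is (3.2). □

**Theorem 4.1.** *Let $\Omega$ be closed and convex and let $\alpha>0$. Assume (F) and (G), and suppose that a KKT point exists. Then every sequence generated by the method converges to a KKT point $(x^*,Q^*)$. If $K(x^*)$ is convex, in particular if $G$ is convex in its second argument, then $x^*$ solves (1.1).*

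**Proof.** Let $\bar z$ be any KKT point. Lemmas 4.1 and 3.1 give $[z^{k+1}-z^k,z^{k+1}-\bar z]\le0$, that is,

$$|z^{k+1}-z^k|^2\le|z^k-\bar z|^2-|z^{k+1}-\bar z|^2.$$

Thus $|z^k-\bar z|$ is nonincreasing. In particular it converges, so $z^{k+1}-z^k\to0$.

Being bounded, the sequence has a subsequence $z^{k_i}\to z^*\in\Omega\times S^p_+$, and then $z^{k_i+1}\to z^*$ too. Write (4.1) for $z=z^{k_i}$, $z'=z^{k_i+1}$ and a fixed $y$, and let $i\to\infty$. Since $F$, $G$ and the projection are continuous, $z^*$ is a successor of itself. By Lemma 4.1 it is a KKT point.

We may therefore take $\bar z=z^*$. Then $|z^k-z^*|$ is nonincreasing and tends to zero along a subsequence, so $z^k\to z^*$. The last assertion is Lemma 3.2. □

**Remark 4.1.** Theorem 4.1 of [7] assumes that (1.1) has a solution, that $F$ is monotone, and that $G$ is symmetric, differentiable in $y$ and convex on the diagonal. Its proof also uses the following four facts. Formula numbers in this list refer to [7].

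* (a) $F$ is continuous. This is used in the final passage to the limit.
* (b) KKT points give solutions. This is used in the last paragraph of the proof.
* (c) Some solution has a multiplier, so that a KKT point exists. This is used in (4.7) and (4.9).
* (d) $G$ is differentiable in both arguments jointly. This is used in (2.6), and through it in (4.5).

Facts (b) and (c) come from the equivalence that Remark 3.1 of [7] asserts under unspecified conditions. The first assertion of our theorem needs only (a), (c) and (d) beyond the printed hypotheses. It therefore gives the conclusion of [7] under *any* condition ensuring (b), convexity of $K(x^*)$ being one. It also gives convergence of the whole primal–dual sequence, and it does not require the continuity of $D_yG$ used in [7].

The examples below play no part in the proof. Each satisfies the printed hypotheses of [7] and all but one of (a)–(d), and in each a generated sequence $x^k$ converges to a non-solution. In all of them $\Omega=[0,1]^2$ and $p=1$.

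**Example 4.1** (without (a))**.** Let $G=0$ and $\alpha=1$. Put $F(x)=(x_1,-1)$ if $x_2<0$ or $x=0$, and $F(x)=(x_1,0)$ otherwise. This mapping is monotone, because $F_2(x)<F_2(y)$ forces $x_2\le0\le y_2$. The point $(0,1)$ is a solution with multiplier $0$.

The sequence $x^k=(2^{-k},0)$, $Q^k=0$ is generated by the method, since $x^{k+1}=x^k-F(x^{k+1})$. The limit $x=0$ violates (1.1) at $y=(0,1)$.

**Example 4.2** (without (b))**.** Let $F=(-1,0)$, $\alpha=\frac12$ and

$$G(x,y)=x_1+y_1-x_2y_2(x_1-y_1)^2,\qquad H(x)=2x_1.$$

The origin is a solution with multiplier $1$. For $x=x'=(0,1)$, $Q=1$ and $y\in\Omega$,

$$\varphi(y)\ge\tfrac12y_1^2-\tfrac12y_1+\tfrac12(1+y_1-y_2y_1^2)\ge\tfrac12=\varphi(x).$$

So the constant sequence $(x,1)$ is generated by the method. But (1.1) fails at $y=(1,1)\in K(x)$.

**Example 4.3** (without (c))**.** Let $F=(-1,0)$, $\alpha=1$ and

$$G(x,y)=x_1y_1+(x_2+y_2)\|x-y\|^2,\qquad H(x)=x_1^2.$$

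For $x\in\Omega$ we have $K(x)\subseteq\{x\}$ if $x_2>0$, and $K(x)=\{y\in\Omega\mid y_2=x_1y_1=0\}$ if $x_2=0$. All these sets are convex. The point $(0,1)$ is a solution, and the origin is not.

Start from $t_1=1$ and $Q^1=0$. By the intermediate value theorem we can define $t_{k+1}\in(0,1]$ and $Q^{k+1}$ by

$$t_{k+1}(1+Q^k+t_{k+1}^2)=1+t_k,\qquad Q^{k+1}=Q^k+t_{k+1}^2.$$

Put $x^k=(t_k,0)$. At step $k$, for $y\in\Omega$,

$$\varphi(y)\ge\varphi(y_1,0)=\tfrac12(y_1-t_k)^2-y_1+\tfrac12(Q^k+t_{k+1}y_1)^2.$$

This quadratic is least at $y_1=t_{k+1}$, so the sequence is generated by the method. If the increasing sequence $Q^k$ is bounded, then $t_{k+1}^2=Q^{k+1}-Q^k\to0$. Otherwise $t_{k+1}\le2/(1+Q^k)\to0$. In either case $x^k$ tends to the origin.

**Example 4.4** (without (d))**.** In Example 4.3, add to $G$ the term $(x_2+y_2)\rho(x_1,y_1)$, where

$$\rho(s,t)=\frac{(s+t)(s-t)^2}{s^2+t^2},\qquad\rho(0,0)=0.$$

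Since $\rho(0,t)=t$, the new symmetric function is still differentiable in $y$ for every $x$. The added term is nonnegative on $\Omega\times\Omega$ and vanishes if $x=y$ or $x_2=y_2=0$. Hence $H$ and the sets $K(x)$ are unchanged, and the same sequence is generated.

Fact (b) still holds, because the proof of Lemma 3.2 differentiates only in $y$. At $x=(0,1)$ we now have $D_yG(x,x)h=2h_1$, so this solution has the multiplier $\frac12$. The iterates nevertheless tend to the origin, which is not a solution.

## 5. Conclusions

Under (F), (G) and the existence of a KKT point, convergence of the method of [7] follows from three observations. A step is the residual of the new iterate, residuals satisfy the inequality of Lemma 3.1, and the successor relation is closed. The limit gives a solution of (1.1) whenever its feasible set is convex. None of the four conditions left implicit in [7] can be dropped.
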